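\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A method for hedging in continuous time with transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\section{Introduction}
This article determines how much transaction costs add to the regret of hedging in continuous time. Its starting point is Freund's analysis~\cite{Fr09} of the NormalHedge algorithm~\cite{CFH09}, which assumes that trading is free. We remove this assumption and obtain the optimal leading constant.

Think of an investor who divides her wealth among $N$ instruments whose log prices are It\^o processes, with arbitrary adapted drifts, volatilities and correlations. Her regret $R^\epsilon_t$ is the amount by which she trails the top $\epsilon$-quantile of the instruments at time $t$. Freund bounds it by $\sqrt{2c(t)(\ln(1/\epsilon)+1)}$, where $c(t)$ is a scale maintained by the algorithm. His main theorem is that $dc/dt\le 6V^M(t)$, where $V^M(t)$ is the largest variance rate of an instrument. However, the weights of NormalHedge follow the noise in the prices and typically have infinite variation. If moving a unit of wealth costs $\kappa>0$, its regret is then infinite.

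Let $\cV_t$ be the integral of $V^M$ and let $\cA_t$ be the integral of half the spread of the drifts. We give a strategy, with an accuracy parameter $\gamma$, whose scale is bounded by
\[
\left(\sqrt{\cV_t}+\sqrt{\kappa\cA_t}\right)^2
\qquad\mbox{in place of}\qquad 6\cV_t,
\]
up to a factor $1+O(\gamma)$ and an additive term that does not grow with $t$ or $N$. After paying all of its costs, it satisfies, for all $t$ and $\epsilon$ at once,
\begin{equation}\label{eqn:main}
R^\epsilon_t\le(1+C\gamma)\left(\sqrt{\cV_t}+\sqrt{\kappa\cA_t}\right)\left(\sqrt{2\ln(1/\epsilon)}+2\right)
+\frac{C\kappa}{\gamma^3}\bigl(1+\ln(1/\epsilon)+\xi\bigr).
\end{equation}
Here $C$ is an absolute constant and $\xi$ is a single random variable with $\Pr(\xi>s)\le e^{-s}$. The strategy trades finitely often on bounded intervals. It is not told the horizon, the quantile, or anything about the drifts.

We also prove that the factor $\sqrt{\cV_t}+\sqrt{\kappa\cA_t}$ cannot be improved, whatever the ratio of its two terms. Thus transaction costs affect the leading term only through the drift. Without drift they are free to leading order, even though the prices have infinite variation.

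For free trading, Harvey, Liaw and Portella~\cite{HLP24} obtained the leading term $2\sqrt{2t\ln(1/\epsilon)}$ at unit volatility, which is twice that of~(\ref{eqn:main}). Freund et al.~\cite{FHPQW26} give bounds in terms of a variance that depends on the algorithm. A recent discrete time algorithm of Cai et al., described in~\cite{CD26}, attains the optimal leading constant at all times against the single best instrument. These results do not charge for trading.

Switching costs have been studied for discrete time games with bounded losses. Zhang, Cutkosky and Paschalidis~\cite{ZCP22b} give quantile bounds of the optimal order in the number of rounds; see also~\cite{JEQZ26} for time-varying costs and~\cite{CL26} for continuum limits. Bounds that charge for every round deteriorate as an It\^o process is sampled more finely at a fixed $\kappa$. Gofer~\cite{Go14} showed that switching costs rule out bounds in terms of the variance alone. Our results identify what has to be added to the variance in Freund's model. We know of no earlier bound of the form~(\ref{eqn:main}).

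Several ingredients are borrowed. The weight function $\int_0^ze^{s^2/2}ds$ comes from~\cite{HLPR20,HLP24,ZCP22a}, and the use of a regularizer for quantile regret follows~\cite{NBCOR21}. Paying for trades by enlarging the volatility is Leland's idea~\cite{Le85}. Cai and Fukasawa~\cite{CF16} combine it with a no-trade band, for one asset of known volatility and $\kappa\to0$. The lower bound uses a martingale that stays within the bid-ask spread, as in Kusuoka~\cite{Ku95}. What we add is a band that tunes itself to the unknown drift, an analysis of it that is uniform in $N$ and $t$, and a market for which that analysis is tight.

\section{Hedging in continuous time with transaction costs}
The log prices start at $X^i_0=0$ and follow
\[
dX^i_t=a^i(t)\,dt+\sum_{j=1}^Nb^{i,j}(t)\,dW^j_t,\qquad i=1,\ldots,N,
\]
where $W$ is a standard Wiener process. The coefficients are progressively measurable, and $a^i$ and $(b^{i,j})^2$ are almost surely locally integrable. We set
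\[
V^M(t)=\max_i\sum_jb^{i,j}(t)^2,\qquad A^M(t)=\frac12\max_{i,j}\bigl(a^i(t)-a^j(t)\bigr),
\]
and $\cV_t=\int_0^tV^M(s)\,ds$, $\cA_t=\int_0^tA^M(s)\,ds$. The investor can compute $\cV_t$ from the quadratic variations of past prices. She does not observe $\cA_t$.

A strategy is an adapted, right-continuous process $P_t$ with left limits, taking values in the set of distributions over the instruments. If $\kappa>0$ it must have locally finite variation. Its gain is
\[
G_t=\int_0^t\ip{P_{s-}}{dX_s}-\frac\kappa2\int_{(0,t]}\|dP_s\|_1 .
\]
Without the last term this is the gain in~\cite{Fr09}. For $0<\epsilon\le1$, the regret $R^\epsilon_t$ is the $\lceil\epsilon N\rceil$-th largest of the $X^i_t$, minus $G_t$. The choice $\epsilon=1/N$ compares with the best instrument.

In a real market, keeping the proportions of a portfolio fixed also requires trading. The next lemma shows that $G_t$ does not hide such a cost. Its averaging argument is familiar from universal portfolios~\cite{BK99}.

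\begin{lemma}
Suppose that money moved between instruments shrinks by the factor $e^{-\kappa}$. If $P$ is piecewise constant, there is a self-financing portfolio that trades only when $P$ jumps and whose log wealth is at least $G_t$.
\end{lemma}

\begin{proof}
Invest one unit according to $P_0$. At a jump from $P$ to $P'$, choose a stochastic matrix $Q$ with $PQ=P'$ and $\sum_iP^i(1-Q_{ii})=\|P'-P\|_1/2$. Move the fraction $Q_{ij}$ of the money held in $i$ to $j$. Now fix the price path and consider the Markov chain $I$ with initial law $P_0$ and these transitions. Let $g$ be $\int_0^tdX^{I_s}_s$ minus $\kappa$ times the number of jumps of $I$ up to time $t$. The wealth is the average of $e^g$, and the average of $g$ is $G_t$. Jensen's inequality completes the proof.
\end{proof}

\section{BandHedge}
We call our strategy BandHedge. It is built from a regularizer that depends on a constant $B>0$ and on a scale $c\ge B^2$. For $r\ge0$ define $z=z(r)$ by $\int_0^ze^{s^2/2}ds=r$, and let
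\[
x(r,c)=\begin{cases}\sqrt c\,z&(z\le\sqrt c/B)\\[2pt] \dfrac c{2B}+\dfrac{Bz^2}2&(z>\sqrt c/B)\end{cases}
\qquad\qquad
\psi(r,c)=\sqrt c+\int_0^rx(r',c)\,dr' .
\]
The partial derivatives that we need are
\begin{equation}\label{eqn:derivs}
\frac{\partial x}{\partial c}=\frac12\min\left(\frac z{\sqrt c},\frac1B\right),\qquad
\frac1{\psi_{rr}}=\frac{e^{z^2/2}}{\max(\sqrt c,Bz)},\qquad
\omega\doteq2\frac{\partial\psi}{\partial c}=\frac1{\sqrt c}+\int_0^r\min\left(\frac{z(r')}{\sqrt c},\frac1B\right)dr' .
\end{equation}
For a distribution $P$ and a vector $y\in\mathbb R^N$ define
\[
\Psi(P,c)=\frac1N\sum_i\psi(NP^i,c),\qquad
\Gamma(P,c)=2\frac{\partial\Psi}{\partial c}(P,c),\qquad
\Phi(y,c)=\max_P\bigl[\ip Py-\Psi(P,c)\bigr].
\]
Denote the unique maximizer by $p(y,c)$. Without costs we would hold $p(X_t,c)$. With costs we allow our position to lag behind it.

Let $\kappa>0$ and $0<\gamma\le\gamma_0$, where $\gamma_0$ is a sufficiently small absolute constant. Set $B=\kappa/\gamma^3$ and $\eta=\gamma^3\kappa$. BandHedge has $P_t=\pi_k$ and $c(t)=c_k$ for $T_k\le t<T_{k+1}$. It starts with $T_0=0$, $c_0=B^2$ and $\pi_0$ uniform. At time $T_k$ it computes $v_k=\cV_{T_k}$ and
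\begin{equation}\label{eqn:band}
\theta_k=\mbox{the point of $[\gamma,1-\gamma]$ closest to }\sqrt{v_k/c_k},\qquad
m_k=\frac{\kappa\theta_k}{2(1-\theta_k)} .
\end{equation}
The time $T_{k+1}$ is the first $t>T_k$ at which $\|X_t-X_{T_k}\|_\infty=\eta$, or $\cV_t-v_k=\eta^2$, or $t=T_k+1$. By continuity, $T_k\to\infty$. The new position and scale are defined by
\begin{gather}
\pi_{k+1}=\mathop{\rm argmax}_P\bigl[\ip P{X_{T_{k+1}}}-\Psi(P,c_k)-m_k\|P-\pi_k\|_1\bigr],\label{eqn:trade}\\
\Psi(\pi_{k+1},c_{k+1})-\ip{\pi_{k+1}}{X_{T_{k+1}}}+G_{T_{k+1}}=\Psi(\pi_0,c_0).\label{eqn:scale}
\end{gather}
The difference $G_t-\ip{P_t}{X_t}$ is constant between trades, and $\pi_{k+1}$ does at least as well as $\pi_k$ in~(\ref{eqn:trade}). So the left side of~(\ref{eqn:scale}), with $c_k$ in place of $c_{k+1}$, is at most the right side. Since $\Psi$ increases strictly to infinity with $c$, there is a unique solution $c_{k+1}\ge c_k$.

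The motivation for~(\ref{eqn:band}) is as follows. The penalty in~(\ref{eqn:trade}) creates a no-trade band of half-width $m$. A fixed band gives roughly $c\le(1+\kappa/(2m))(\cV+2m\cA)$, and the best $m$ makes this $(\sqrt\cV+\sqrt{\kappa\cA})^2$. Rule~(\ref{eqn:band}) picks that $m$, using $(\sqrt c-\sqrt\cV)^2$ as a substitute for the unknown $\kappa\cA$.

\section{Analysis}
Throughout, $O(s)$ denotes a quantity whose absolute value is at most an absolute constant times $s$. We measure the lag of a position by
\[
F(y,P,c)=\Phi(y,c)+\Psi(P,c)-\ip Py\ge0 .
\]
The first lemma shows that $\Gamma$, which measures the benefit of raising the scale, also bounds the sensitivity of $p$ to the prices.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $|\Gamma(P,c)-\Gamma(P',c)|\le\|P-P'\|_1/B$. As functions of $c$, $\Gamma$ is nonincreasing and $\sqrt c\,\Gamma$ is nondecreasing.
\item[(b)] For every $y$ and $c'\ge c$ there is $y'$ with $p(y',c')=p(y,c)$ and $\|y'-y\|_\infty\le(c'-c)/(2B)$.
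\item[(c)] $\Phi$ is $C^1$, with $\nabla_y\Phi=p$ and $\partial_c\Phi=-\Gamma(p,c)/2$. The map $p(\cdot,c)$ is Lipschitz. For almost every $y$ we have $0\preceq\nabla_y^2\Phi\preceq{\rm diag}(w)$, where $w_i\ge0$ and $\sum_iw_i=\Gamma(p(y,c),c)$.
\item[(d)] If $P=p(y',c)$ and $\|y-y'\|_\infty\le d$, then $e^{-d/B}\le\Gamma(p(y,c),c)/\Gamma(P,c)\le e^{d/B}$ and
\[
\|p(y,c)-P\|_1\le d\,e^{d/B}\,\Gamma(P,c),\qquad
F(y,P,c)\le\min\bigl(2d,\;d^2e^{d/B}\,\Gamma(P,c)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the formula for $\omega$, since $\Gamma(P,c)=\frac1N\sum_i\omega(NP^i,c)$. For (b), let $P=p(y,c)$ and $y'_i=y_i+x(NP^i,c')-x(NP^i,c)$. The gradient of the objective at $P$ is unchanged, so $P$ is still the maximizer. The distance is bounded by~(\ref{eqn:derivs}).

For (c) we first check that
\begin{equation}\label{eqn:heat}
1/\psi_{rr}\le\omega .
\end{equation}
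Both sides equal $1/\sqrt c$ at $r=0$. Since $dz/dr=e^{-z^2/2}$, the derivative of the left side in $r$ is $z/\sqrt c$ for $z<\sqrt c/B$, and $(1-z^{-2})/B$ for $z>\sqrt c/B$. In both cases it is at most $\partial\omega/\partial r$, which proves~(\ref{eqn:heat}). In particular $\Psi(\cdot,c)$ is strongly convex on the simplex, so $p(\cdot,c)$ is Lipschitz. The maximizer is unique and continuous in $(y,c)$, so the envelope theorem gives the first derivatives of $\Phi$.

Let $\phi(s)=\max_{r\ge0}[rs-\psi(r,c)]$. The maximizer $r(s)=\phi'(s)$ is zero for $s\le0$ and is the inverse of $x(\cdot,c)$ for $s>0$. It is locally Lipschitz, and~(\ref{eqn:heat}) gives $\phi''(s)\le\omega(r(s),c)$ for $s\ne0$. Choose $\zeta$ with $\sum_ir(y_i-\zeta)=N$. Then $\Phi(y+h,c)\le\zeta+\frac1N\sum_i\phi(y_i+h_i-\zeta)$ for all $h$, with equality at $h=0$, and $Np^i(y,c)=r(y_i-\zeta)$. Hence
\[
\Phi(y+h,c)\le\Phi(y,c)+\ip ph+\frac12\sum_iw_ih_i^2+o(\|h\|^2),\qquad w_i=\frac{\omega(Np^i,c)}N .
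\]
As $\Phi(\cdot,c)$ is convex, this proves (c) wherever $p(\cdot,c)$ is differentiable.

For (d), apply the Cauchy--Schwarz inequality for the form $\nabla_y^2\Phi$ to $h$ and a vector of signs. By (c), this gives $\|\nabla_y^2\Phi\,h\|_1\le\Gamma(p,c)\|h\|_\infty$ almost everywhere. The right side is continuous in $y$, so the bound can be integrated along every segment. Let $y_s=y'+s(y-y')$ and $g(s)=\Gamma(p(y_s,c),c)$. Then $p(y_s,c)$ has $\ell_1$ speed at most $d\cdot g(s)$, and (a) gives $|g'|\le(d/B)g$. This proves the first two claims. The third follows from $F(y,P,c)=\int_0^1\ip{p(y_s,c)-P}{y-y'}\,ds$.
\end{proof}

Next we examine a single step. When $k$ is fixed we write $m=m_k$, $\theta=\theta_k$, $X=X_{T_{k+1}}$, $\Delta c=c_{k+1}-c_k$ and $\Delta v=v_{k+1}-v_k$. We also put $\Gamma_k=\Gamma(\pi_k,c_k)$. The definitions give
\begin{equation}\label{eqn:sizes}
\theta=\frac{2m}{2m+\kappa},\qquad\frac mB\le\frac{\theta\gamma^2}2,\qquad\eta\le2\gamma^2m,\qquad\kappa m\le\gamma^5B^2 .
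\end{equation}
Let $\delta=\|\pi_{k+1}-\pi_k\|_1$ be the size of the trade, and let $D=F(X,\pi_k,c_k)-F(X,\pi_{k+1},c_k)$ be the lag that it removes. Equation~(\ref{eqn:trade}) implies $D\ge m\delta$. Subtracting consecutive instances of~(\ref{eqn:scale}) gives
\begin{equation}\label{eqn:J}
J\doteq\frac12\int_{c_k}^{c_{k+1}}\Gamma(\pi_{k+1},c)\,dc=D+\frac{\kappa\delta}2,
\qquad\mbox{and so}\qquad m\delta\le J\le\frac D\theta .
\end{equation}
Differentiating~(\ref{eqn:band}), and using $c\ge B^2$ and $\theta(1-\theta)\ge\gamma/2$, gives
\begin{equation}\label{eqn:dtheta}
|\theta_{k+1}-\theta_k|\le\frac{\Delta v/\gamma+\Delta c}{2B^2},\qquad
\left|\ln\frac{m_{k+1}}{m_k}\right|\le\frac2\gamma\,|\theta_{k+1}-\theta_k| .
\end{equation}

\begin{lemma}\label{lem:step}
The following hold for every $k$ and every $t\in[T_k,T_{k+1}]$.
\begin{enumerate}
\item[(i)] $\pi_k=p(y_k,c_k)$ for a vector $y_k$ with $\|X_t-y_k\|_\infty\le(1+O(\gamma^2))m_k\le2m_k$.
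\item[(ii)] $\theta_{k+1}-\theta_k=O(\gamma^4)$ and $m_{k+1}=(1+O(\gamma^3))m_k$.
\item[(iii)] Each of $\Gamma(p(X_t,c_k),c_k)$, $\Gamma(p(X,c_{k+1}),c_{k+1})$, and $\Gamma(\pi_{k+1},c)$ for $c\in[c_k,c_{k+1}]$, equals $(1+O(\theta\gamma^2))\Gamma_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$, (i) holds with $y_0=0$. We assume (i) for $k$ and prove (ii) and (iii) for $k$, and (i) for $k+1$. We use the hypothesis only with the bound $2m$, so the implied constants do not grow with $k$.

The optimality condition for~(\ref{eqn:trade}) says that $\pi_{k+1}=p(X-g,c_k)$, where $g$ is a subgradient of the penalty. Thus $\|g\|_\infty\le m$, and both $X_t$ and $X-g$ are within $3m$ of $y_k$. By Lemma~\ref{lem:basic}(d) and~(\ref{eqn:sizes}), both $\Gamma(p(X_t,c_k),c_k)$ and $\Gamma(\pi_{k+1},c_k)$ equal $(1+O(\theta\gamma^2))\Gamma_k$. The same lemma gives $D\le F(X,\pi_k,c_k)=O(m^2\Gamma_k)$. By Lemma~\ref{lem:basic}(a) and~(\ref{eqn:J}),
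\[
\Gamma(\pi_{k+1},c_k)\sqrt{c_k}\left(\sqrt{c_{k+1}}-\sqrt{c_k}\right)\le J=O(m^2\Gamma_k/\theta)=O(\gamma^2mB\,\Gamma_k).
\]
Since $c_k\ge B^2$, this implies $\sqrt{c_{k+1}}\le2\sqrt{c_k}$, and then
\[
\Delta c=O(\gamma^2mB),\qquad\Delta c/c_k\le\Delta c/B^2=O(\theta\gamma^4).
\]
Now (ii) follows from~(\ref{eqn:dtheta}) and $\Delta v\le\gamma^{12}B^2$. The claim about $\Gamma(\pi_{k+1},c)$ follows from Lemma~\ref{lem:basic}(a).

By Lemma~\ref{lem:basic}(b), $\pi_{k+1}=p(y_{k+1},c_{k+1})$ with $\|y_{k+1}-X\|_\infty\le m+\Delta c/(2B)=(1+O(\gamma^2))m$. During the next step the prices move by at most $\eta\le2\gamma^2m$. Together with (ii), this proves (i) for $k+1$. Lemma~\ref{lem:basic}(d), applied to $X$ and $y_{k+1}$, gives the remaining claim in (iii).
\end{proof}

As with NormalHedge, the regret is bounded in terms of the scale on every path.

\begin{lemma}\label{lem:regret}
For all $t\ge0$ and $0<\epsilon\le1$,
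\[
R^\epsilon_t\le\sqrt{c(t)}\left(\sqrt{2\ln(1/\epsilon)}+2\right)+B\bigl(2\ln(1/\epsilon)+1\bigr).
\]
\end{lemma}

\begin{proof}
Let $T_k\le t<T_{k+1}$ and $c=c_k$. By~(\ref{eqn:scale}), Lemma~\ref{lem:basic}(d) and Lemma~\ref{lem:step}(i),
\begin{equation}\label{eqn:dominate}
\Phi(X_t,c)-G_t=F(X_t,\pi_k,c)-\Psi(\pi_0,c_0)\le4m_k-B\le0 .
\end{equation}
Let $Q$ be uniform on the best $\lceil\epsilon N\rceil$ instruments and let $z=z(1/\epsilon)$. Then
\[
R^\epsilon_t\le\ip Q{X_t}-\Phi(X_t,c)\le\Psi(Q,c)\le\sqrt c+x(1/\epsilon,c)\le\sqrt c\,(1+z)+Bz^2/2 .
\]
Finally $z\le1+\sqrt{2\ln(1/\epsilon)}$, because $e^{s^2/2}\ge1/\epsilon$ for $s\ge\sqrt{2\ln(1/\epsilon)}$.
\end{proof}

The potential $\Phi$ need not be twice differentiable, so we use It\^o's formula as an inequality.

\begin{lemma}\label{lem:ito}
Let $c\ge B^2$ be adapted, continuous and nondecreasing between two stopping times. On that interval, with $p=p(X_t,c)$,
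\[
d\Phi(X_t,c)\le\ip p{dX_t}+\tfrac12\Gamma(p,c)\,(d\cV_t-dc).
\]
\end{lemma}

\begin{proof}
Convolve $\Phi$ in $y$ with a smooth probability density of small support, and apply It\^o's formula. The covariance rate $bb^\top$ is positive semidefinite with diagonal entries at most $V^M$. By Lemma~\ref{lem:basic}(c), the second order term is therefore at most $V^M/2$ times the convolution of $\Gamma(p(\cdot,c),c)$. As the support shrinks, the convolutions of $\Phi$, $p$ and $\Gamma(p,c)$ converge locally uniformly. All the integrals then converge in probability, uniformly on bounded time intervals.
\end{proof}

This already handles free trading. If $\kappa=0$, take any $B>0$, $c(t)=B^2+\cV_t$ and $P_t=p(X_t,c(t))$. Lemma~\ref{lem:ito} gives $\Phi(X_t,c(t))-G_t\le\Phi(0,B^2)\le0$, which replaces~(\ref{eqn:dominate}). So Lemma~\ref{lem:regret} holds with $dc/dt=V^M(t)$.

Our main theorem bounds the growth of the scale when trading is costly.

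\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $\gamma_0>0$ with the following property. Run BandHedge with $\kappa>0$ and $0<\gamma\le\gamma_0$ in any It\^o market. There is a random variable $\xi\ge0$ with $\Pr(\xi>s)\le e^{-s}$ such that, almost surely,
\[
\forall t,\qquad\sqrt{c(t)}\le(1+C\gamma)\left(\sqrt{\cV_t}+\sqrt{\kappa\cA_t}+\frac\kappa{\gamma^3}+\frac{\kappa\sqrt\xi}\gamma\right),
\]
and the regret bound~(\ref{eqn:main}) holds for all $t$ and $\epsilon$.
\end{theorem}

\begin{proof}
We follow the lag $F_k=F(X_{T_k},\pi_k,c_k)$ through one step. While the position is held, let $q_t=p(X_t,c_k)-\pi_k$. Lemmas~\ref{lem:ito} and~\ref{lem:step}(iii) give
\begin{equation}\label{eqn:hold}
F(X,\pi_k,c_k)-F_k\le\int_{T_k}^{T_{k+1}}\ip{q_t}{dX_t}+\tfrac12(1+O(\theta\gamma^2))\Gamma_k\Delta v .
\end{equation}
The trade and the update of the scale then change the lag by $-D+J+\Phi(X,c_{k+1})-\Phi(X,c_k)$. By~(\ref{eqn:J}), $J-D\le(1-\theta)J$. Using $p'=p(X,c_{k+1})$ as a candidate in the definition of $\Phi(X,c_k)$, we get
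\[
\Phi(X,c_{k+1})-\Phi(X,c_k)\le\Psi(p',c_k)-\Psi(p',c_{k+1})\le-\tfrac12\Gamma(p',c_{k+1})\Delta c .
\]
By Lemma~\ref{lem:step}(iii), both $J$ and $\frac12\Gamma(p',c_{k+1})\Delta c$ equal $\frac12(1+O(\theta\gamma^2))\Gamma_k\Delta c$. Therefore
\begin{equation}\label{eqn:jump}
F_{k+1}-F(X,\pi_k,c_k)\le-\tfrac12\theta(1+O(\gamma^2))\Gamma_k\Delta c .
\end{equation}
Add~(\ref{eqn:hold}) and~(\ref{eqn:jump}), and multiply by $u_k=\kappa/(m\Gamma_k)=2(1-\theta)/(\theta\Gamma_k)$. The result is
\begin{equation}\label{eqn:onestep}
(1-\theta)\Delta c-\left(\frac1\theta-1\right)\Delta v\le u_k(F_k-F_{k+1})+\int_{T_k}^{T_{k+1}}\ip{u_kq_t}{dX_t}+O(\gamma^2)(\Delta c+\Delta v).
\end{equation}
We sum this over $k<n$, treating the three main terms in turn.

\medskip\noindent{\em The left side.} Define
\[
H(c,v)=\max_{\gamma\le\theta\le1-\gamma}\left[(1-\theta)c-\left(\frac1\theta-1\right)v\right].
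\]
At $(c_k,v_k)$ the maximizer is exactly $\theta_k$. Hence
\[
H(c_{k+1},v_{k+1})-H(c_k,v_k)\le(1-\theta_{k+1})\Delta c-(1/\theta_{k+1}-1)\Delta v .
\]
By Lemma~\ref{lem:step}(ii), replacing $\theta_{k+1}$ by $\theta_k$ changes the right side by $O(\gamma^2)(\Delta c+\Delta v)$. Also $H(c_0,0)\le B^2$. So the left sides of~(\ref{eqn:onestep}) sum to at least $H(c_n,v_n)-B^2-O(\gamma^2)(c_n+v_n)$.

\medskip\noindent{\em The lag terms.} Since $F_0=0$ and $F_n\ge0$, summation by parts gives
\[
\sum_{k<n}u_k(F_k-F_{k+1})\le\sum_{k<n}\left(1-\frac{u_k}{u_{k+1}}\right)u_{k+1}F_{k+1}.
\]
By Lemmas~\ref{lem:basic}(d) and~\ref{lem:step}, $u_{k+1}F_{k+1}=O(\kappa m)$ and $u_k/u_{k+1}=1+O(\gamma^2)$. We need a finer bound on this ratio. Equation~(\ref{eqn:J}) gives $\delta=O(\Gamma_k\Delta c/m)$. By Lemma~\ref{lem:basic}(a) and~(\ref{eqn:dtheta}),
\[
\left|\ln\frac{\Gamma_{k+1}}{\Gamma_k}\right|=O\left(\frac{\Delta c}{mB}+\frac{\Delta c}{B^2}\right),\qquad
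\left|\ln\frac{m_{k+1}}{m_k}\right|\le\frac{\Delta c+\Delta v}{\gamma^2B^2}.
\]
Multiply these by $\kappa m$, and use $\kappa/B=\gamma^3$ and $\kappa m\le\gamma^5B^2$. The $k$th summand is $O(\gamma^3)(\Delta c+\Delta v)$, so the lag terms sum to at most $O(\gamma^3)(c_n+v_n)$.

\medskip\noindent{\em The integrals.} By Lemmas~\ref{lem:basic}(d) and~\ref{lem:step}(i), $\|u_kq_t\|_1\le(1+O(\gamma^2))\kappa\le2\kappa$. The coordinates of $q_t$ sum to zero, so the drift contributes at most $(1+O(\gamma^2))\kappa\cA_{T_n}$. The remainder is $M_{T_n}$, where $M$ is a continuous local martingale with $\langle M\rangle_t\le4\kappa^2\cV_t$. Put $\nu=\gamma^2/\kappa^2$ and
\[
\xi=\sup_{t\ge0}\left(\nu M_t-\tfrac12\nu^2\langle M\rangle_t\right).
\]
The exponential of the expression in parentheses is a nonnegative supermartingale starting at one. The maximal inequality gives $\Pr(\xi>s)\le e^{-s}$. By the definition of $\xi$, $M_t\le2\gamma^2\cV_t+\kappa^2\xi/\gamma^2$ for every $t$.

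\medskip
Together the three estimates show that, for all $n$,
\begin{equation}\label{eqn:H}
H(c_n,v_n)\le\kappa\cA_{T_n}+B^2+\frac{\kappa^2\xi}{\gamma^2}+O(\gamma^2)\bigl(c_n+v_n+\kappa\cA_{T_n}\bigr).
\end{equation}
We claim that $(1-\gamma)\sqrt c\le\sqrt v+\sqrt{\max(H(c,v),0)}$. This is immediate if $\sqrt{v/c}>1-\gamma$. If $\gamma\le\sqrt{v/c}\le1-\gamma$, then $H=(\sqrt c-\sqrt v)^2$. If $\sqrt{v/c}<\gamma$, then $H=(1-\gamma)(c-v/\gamma)\ge(1-\gamma)^2c$. This proves the claim.

Take square roots in~(\ref{eqn:H}), apply the claim, and move the term $O(\gamma)\sqrt{c_n}$ to the left. This gives the bound on the scale at time $T_n$. It extends to $[T_n,T_{n+1})$, where $c(t)$ is constant and $\cV_t,\cA_t$ are nondecreasing. Substituting it in Lemma~\ref{lem:regret} gives~(\ref{eqn:main}).
\end{proof}

\section{A matching lower bound}
Let $\mu_K$ be the expected maximum of $K$ independent standard normal variables. Recall that $\mu_K\le\sqrt{2\ln K}$ and $\mu_K/\sqrt{2\ln K}\to1$.

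\begin{theorem}\label{thm:lower}
Let $V,A\ge0$, $\kappa>0$ and $0<\gamma<1/2$. Let $N$ be a multiple of an integer $K\ge2$. There is an It\^o market with $\cV_1\le V$ and $\cA_1\le A$ almost surely, in which every strategy satisfies
\[
\E R^{1/K}_1\ge\left(\sqrt V+\sqrt{\kappa A}\right)\left(\mu_K-3\gamma\sqrt{2\ln K}\right)-\frac{7\kappa\ln K}{\gamma^2}.
\]
This holds even if the strategy knows the law of the market.
\end{theorem}

\begin{proof}
We prove the bound with $5$ in place of $7$ when $A=0$ or $A\ge\kappa/\gamma^3$. In the remaining case we use the market for $A=0$, which loses at most $\kappa\gamma^{-3/2}\sqrt{2\ln K}\le2\kappa\gamma^{-2}\ln K$.

Put $\sigma=\sqrt V+\sqrt{\kappa A}$. If $\sigma=0$, constant prices suffice. Otherwise let
\[
\rho=\sqrt{\kappa A}/\sigma,\qquad\tau=(1-2\gamma)\sigma^2,\qquad\lambda=\kappa/2 .
\]
We work on $[0,\tau]$, since rescaling time changes neither the budgets nor the regret. We construct $K$ prices and use $N/K$ copies of each, so that the quantile is their maximum.

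Let $n=\lceil4\gamma^{-2}\ln K\rceil\le5\gamma^{-2}\ln K$. There are vectors $h^1,\ldots,h^K\in\{-1,1\}^n$ with $\ip{h^i}{h^{i'}}\le\gamma n$ for $i\ne i'$. Indeed, for random signs each pair fails with probability at most $e^{-\gamma^2n/2}\le K^{-2}$, by Hoeffding's inequality.

Divide $[0,\tau]$ into $n$ equal blocks, and let $W$ be a one-dimensional Wiener process. In each block start a process $S$ afresh from zero, with
\[
dS=\rho\,dW-\beta(S)\,dt,\qquad
\beta(s)=\rho^2\,{\rm sign}(s)\max\left(\frac1{\lambda-|s|}-\frac1{\gamma\lambda},\,0\right).
\]
If $\rho=0$ then $S=0$. Otherwise $\beta$ is locally Lipschitz on $(-\lambda,\lambda)$, and the scale density $\exp(2\rho^{-2}\int_0^s\beta)$ has order $(\lambda-|s|)^{-2}$ near the endpoints. It is not integrable there, so the solution never leaves $(-\lambda,\lambda)$ \cite[Section 5.5]{KS91}. In block $j$ define
\[
dZ^i=h^i_j\,dW,\qquad dX^i=h^i_j(dW-dS)=h^i_j\bigl((1-\rho)\,dW+\beta(S)\,dt\bigr),
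\]
with $Z_0=X_0=0$. Let $L_t=\int_0^t|\beta(S_s)|\,ds$, and freeze the prices $X$ at the time $T=\min(\tau,\inf\{t:L_t>A\})$. Then $\cV_\tau\le(1-\rho)^2\sigma^2=V$ and $\cA_\tau\le A$.

Early freezing is unlikely. It is impossible if $A=0$, so assume $A\ge\kappa/\gamma^3$. The drift $\beta(s)$ vanishes unless $|s|\ge(1-\gamma)\lambda$. It\^o's formula for $S^2$, summed over the blocks, gives
\[
(1-\gamma)\kappa L_\tau\le2\int_0^\tau S\beta(S)\,dt\le\rho^2\tau+2\rho\int_0^\tau S\,dW .
\]
As $\kappa A=\rho^2\sigma^2$, the event $L_\tau>A$ implies $2\int_0^\tau S\,dW>\gamma\rho\sigma^2$. The left side has mean zero and variance at most $\kappa^2\sigma^2$. By Chebyshev's inequality, $\Pr(T<\tau)\le\kappa/(\gamma^2A)\le\gamma$.

Next we bound the gain of any strategy. In block $j$ let $f_t$ be the average of the signs $h^i_j$ under $P_t$. Then $|f|\le1$ and $|df|\le\|dP\|_1$. On the part of the block before $T$, integration by parts gives
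\[
-\int f_{t-}\,dS_t\le\lambda+\int S\,df\le\lambda+\lambda\int\|dP\|_1 .
\]
The last term is exactly the transaction cost. Summing over the blocks gives $G_\tau\le\int_0^Tf_{t-}\,dW_t+n\lambda$, so $\E G_\tau\le n\lambda$. Also $X^i_\tau\ge Z^i_T-n\lambda$. The expected regret is therefore at least $\E\max_iZ^i_T-n\kappa$.

It remains to bound this maximum. The Sudakov--Fernique inequality~\cite{AT07} states that if centered Gaussian vectors $Y,Y'$ satisfy $\E(Y_i-Y_{i'})^2\ge\E(Y'_i-Y'_{i'})^2$ for all $i,i'$, then $\E\max_iY_i\ge\E\max_iY'_i$. Here $\E(Z^i_\tau-Z^{i'}_\tau)^2\ge2(1-\gamma)\tau$ for $i\ne i'$, so
\[
\E\max_iZ^i_\tau\ge\sqrt{(1-\gamma)\tau}\,\mu_K\ge(1-2\gamma)\sigma\mu_K .
\]
Given the history up to $T$, the variables $Z^i_\tau-Z^i_T$ are centered normal with variance at most $\sigma^2$, and they vanish if $T=\tau$. Hence $\E\max_i(Z^i_\tau-Z^i_T)\le\gamma\sigma\sqrt{2\ln K}$. It follows that $\E\max_iZ^i_T\ge\sigma(\mu_K-3\gamma\sqrt{2\ln K})$, as required.
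\end{proof}

The two theorems determine the minimax expected regret over all markets with $\cV_t\le V$ and $\cA_t\le A$, for $\epsilon=1/K$ and $N$ any multiple of $K$. Suppose that $K\to\infty$ and $(V+\kappa A)/(\kappa^2\ln K)\to\infty$. In both theorems take $\gamma^4=\kappa\sqrt{\ln K}/(\sqrt V+\sqrt{\kappa A})$. Since $\E\xi\le1$, the minimax regret is
\[
(1+o(1))\left(\sqrt V+\sqrt{\kappa A}\right)\sqrt{2\ln(1/\epsilon)},
\]
uniformly in $N$ and in the ratio of $V$ to $\kappa A$. This optimality concerns the gain $G$ and budgets on the integrals $\cV$ and $\cA$. We do not claim it under pointwise bounds on the drift, and we have not optimized the power of $\gamma$ in the additive term.

\section{References}
The facts from stochastic calculus used above are all in the book of Karatzas and Shreve~\cite{KS91}. The introduction of~\cite{CF16} is a short guide to option hedging with transaction costs.

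\begingroup
\renewcommand{\section}[2]{}
\endgroup

\end{document}
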